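# A Short Proof for Three-Point Consistency of Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Melnik, Vardi and Zhang (2007) showed that a ranking function has three-point consistency in preference and confidence exactly when it is monotonic and concave. We give a short, self-contained proof, in which one vector inequality replaces their enumeration of geometric configurations. Their proof tests concavity at midpoints, and with that criterion our argument covers every convex domain. With concavity for arbitrary weights, the statement is false on some convex domains. We identify these and prove the statement on all the others, which include all boxes and all open convex sets.

**Keywords:** ranking, rank combination, consistency, monotonicity, concavity

## 1. Rank Combination

A rank combiner turns the opinions of several rankers into one ordering. For example, the rankers may be search engines ordering web pages, or recognition systems ordering a gallery of faces. With $n$ rankers, an item is described by a *rank vector* $\mathbf y=(y_1,\dots,y_n)$, where smaller ranks are better. The combiner is a *ranking function* $G:D\to\mathbb R$ on a convex set $D\subseteq\mathbb R^n$, and it prefers items with smaller $G$.

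When $G$ is learned from data, its shape is restricted to prevent overfitting. For the rankboost algorithm, Freund et al. (2003) required $G$ to be *monotonic*: $G(\mathbf x)\le G(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. Vector inequalities are componentwise throughout. Building on their work on score functions (Melnik et al., 2004), Melnik et al. (2007) proposed a stronger requirement, consistency in preference and confidence. Their Theorem 1 equates its three-point form with monotonicity and concavity, and so justifies the use of concave weak learners in rankboost.

## 2. Concavity and the Original Proof

The criterion for concavity stated and used by Melnik et al. (2007) is

$$G(\mathbf x)+G(\mathbf y)\le 2G\left(\frac{\mathbf x+\mathbf y}{2}\right)\qquad(\mathbf x,\mathbf y\in D). \tag{1}$$

We call this *midpoint concavity*. We reserve the unqualified word *concavity* for

$$(1-t)G(\mathbf x)+tG(\mathbf y)\le G\big((1-t)\mathbf x+t\mathbf y\big)\qquad(\mathbf x,\mathbf y\in D,\ 0\le t\le1). \tag{2}$$

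Their proof is the only earlier one we know. Its necessity part applies consistency to three equally spaced points and distinguishes three cases. Its sufficiency part fixes the vector shared by two decision problems and distinguishes four cases, according to the outcome of the first problem and the position of the third vector. In each case the hypotheses are translated anew into inequalities between subvectors, with the help of a figure.

We keep their choice of three equally spaced points. For sufficiency, we translate the hypotheses just once, before asking which vector is shared. This gives a single inequality, from which the conclusion follows in two lines. The proof is in Section 3.3. The passage from Eq. 1 to Eq. 2, which the original proof takes for granted, is treated in Section 3.4.

## 3. Characterizing Consistency in Preference and Confidence

Consistency says that a combiner who has followed a group of rankers once should follow it again when the group is more confident and its opponents are less so. We begin with an example.

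### 3.1 Search Engine Example

Two search engines give one page the ranks $\mathbf u=(4,6)$ and another the ranks $\mathbf v=(6,5)$. Suppose the combiner chooses $\mathbf u$. It has then followed the first engine, where $\mathbf u$ leads by two places, and overruled the second, where $\mathbf u$ trails by one.

Now compare a third page, $\mathbf p=(1,7)$, with $\mathbf u$. The first engine favors $\mathbf p$ by three places, and nearer the top of its list. The second again objects by one place, but further down its list. A consistent combiner should choose $\mathbf p$, and at least as firmly as before.

Count a deficit as a negative lead. The leads are then $\mathbf v-\mathbf u=(2,-1)$ in the first problem and $\mathbf u-\mathbf p=(3,-1)$ in the second. Stronger support and weaker opposition have the same consequence: *no signed lead decreases*. Our proof rests on this observation.

### 3.2 Confidence and Consistency for Ranks

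We put the definitions of Melnik et al. (2007, Sections 4.2–4.4) into symbols. A choice between two numbers is more confident when the winner is better ranked and its lead is larger.

**Definition 1. Confidence for pairs of values:** *For real numbers $r\le r'$ and $s\le s'$, the pair $(s,s')$ shows at least as much confidence as $(r,r')$, written $(s,s')\succeq(r,r')$, if*

$$s\le r\quad\text{and}\quad s'-s\ge r'-r.$$

The same relation is used for individual ranks and for values of $G$.

We write the first decision problem as $(\mathbf u,\mathbf v)$, with the combiner's choice first. We write the second as $(\mathbf p,\mathbf q)$, where $\mathbf p$ is the choice of the rankers whom the combiner followed in the first problem.

**Definition 2. Three-point consistency:** *The function $G$ is three-point consistent in preference and confidence if the following hold for all $\mathbf u,\mathbf v\in D$ with $G(\mathbf u)<G(\mathbf v)$.*

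**(P)** *The set $A=\{j:u_j<v_j\}$ of agreeing rankers is not empty.*

**(C)** *We have $(G(\mathbf p),G(\mathbf q))\succeq(G(\mathbf u),G(\mathbf v))$ whenever $\mathbf p,\mathbf q\in D$, the sets $\{\mathbf p,\mathbf q\}$ and $\{\mathbf u,\mathbf v\}$ share a vector, and*

- (a) *$(p_j,q_j)\succeq(u_j,v_j)$ for every $j\in A$;*
- (b) *$(v_j,u_j)\succeq(q_j,p_j)$ for every $j$ with $q_j<p_j$.*

Condition (a) says that the members of $A$ all prefer $\mathbf p$, with no less confidence than before. Condition (b) says that those who oppose them in the second problem have no more confidence than before. As in the original proof, rankers who join $A$ or become indifferent are unconstrained, and a first problem in which the combiner has no preference imposes no requirement.

### 3.3 The Three-Point Theorem

The following is Theorem 1 of Melnik et al. (2007), with their criterion for concavity.

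**Theorem 1:** *On any convex domain $D$, a ranking function $G$ is three-point consistent iff it is monotonic and midpoint concave.*

**Proof of Necessity:** If $\mathbf v\le\mathbf u$, then (P) rules out $G(\mathbf u)<G(\mathbf v)$. Hence $G$ is monotonic.

Suppose Eq. 1 fails, so that $\mathbf p+\mathbf v=2\mathbf u$ and $G(\mathbf p)+G(\mathbf v)>2G(\mathbf u)$ for some points of $D$. Name the endpoints so that $G(\mathbf p)\le G(\mathbf v)$. Then $G(\mathbf u)<G(\mathbf v)$. With $\mathbf q=\mathbf u$, the two problems have the same leads, $\mathbf q-\mathbf p=\mathbf v-\mathbf u$. Where the lead is positive we have $p_j<u_j$, which gives (a). Where it is negative we have $v_j<q_j$, which gives (b). So (C) yields $G(\mathbf u)-G(\mathbf p)\ge G(\mathbf v)-G(\mathbf u)$, a contradiction.

**Proof of Sufficiency:** Let $G(\mathbf u)<G(\mathbf v)$. Monotonicity rules out $\mathbf v\le\mathbf u$, which proves (P). For $\mathbf p,\mathbf q$ as in (C), no signed lead decreases:

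$$\mathbf q-\mathbf p\ \ge\ \mathbf v-\mathbf u. \tag{3}$$

Indeed, coordinate $j$ of Eq. 3 follows from (a) if $j\in A$, from (b) if $q_j<p_j$, and otherwise from $q_j-p_j\ge0\ge v_j-u_j$.

The shared vector cannot be $\mathbf p=\mathbf v$, since $p_j\le u_j<v_j$ for $j\in A$. If it is $\mathbf p=\mathbf u$ or $\mathbf q=\mathbf v$, then Eq. 3 gives $\mathbf p\le\mathbf u$ and $\mathbf v\le\mathbf q$, so

$$G(\mathbf p)\le G(\mathbf u)<G(\mathbf v)\le G(\mathbf q).$$

If it is $\mathbf q=\mathbf u$, then Eq. 3 gives $(\mathbf p+\mathbf v)/2\le\mathbf u$. By Eq. 1 and monotonicity, $G(\mathbf p)+G(\mathbf v)\le2G(\mathbf u)$, so

$$G(\mathbf q)-G(\mathbf p)=G(\mathbf u)-G(\mathbf p)\ge G(\mathbf v)-G(\mathbf u)>0.$$

Either display gives $(G(\mathbf p),G(\mathbf q))\succeq(G(\mathbf u),G(\mathbf v))$. ∎

### 3.4 From Midpoints to Arbitrary Weights

Eq. 2 implies Eq. 1, so monotonic concave functions are consistent on every convex domain. This is the direction used in rankboost. To go from Eq. 1 to Eq. 2, a lower bound on $G$ suffices, as was shown by Bernstein and Doetsch (1915). See Kuczma (2009, Section 6.4) for an exposition, and Barczy and Páles (2025) for a recent use on segments. For completeness we prove the form we need, by a folklore doubling argument.

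**Lemma 1:** *If $G$ is midpoint concave and bounded below on the segment $[\mathbf x,\mathbf y]\subseteq D$, then Eq. 2 holds for $\mathbf x$ and $\mathbf y$.*

**Proof:** Let $\varphi(t)$ be the right side of Eq. 2 minus the left side. It is midpoint concave on $[0,1]$, vanishes at $0$ and $1$, and has a finite infimum $\mu$. Each $t\le1/2$ is the midpoint of $0$ and $2t$, and each $t\ge1/2$ is the midpoint of $1$ and $2t-1$. Hence $2\varphi(t)\ge\mu$ for all $t$. So $2\mu\ge\mu$, that is, $\mu\ge0$. ∎

On the natural domains for ranks, $[1,N]^n$ and $[1,\infty)^n$, a monotonic $G$ is bounded below by $G(1,\dots,1)$. There, Theorem 1 holds with the word "midpoint" deleted, and nothing more needs to be proved. The next theorem, proved in Appendix A, settles all other convex domains.

**Theorem 2:** *Let $D$ be convex. The three-point consistent functions on $D$ are exactly the monotonic concave ones iff $D$ has the following property.*

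**(S)** *Every nondegenerate segment in $D$ contains two distinct points with a common lower bound in $D$.*

Every box satisfies (S), since it contains the componentwise minimum of any two of its points. Every open convex set does too, since $\mathbf m-\varepsilon(1,\dots,1)$ is a lower bound for all points near $\mathbf m$.

The triangle $\{\mathbf y\in[1,3]^2:y_1+y_2\ge4\}$ does not satisfy (S), because a point of its edge $y_1+y_2=4$ has no lower bound in the triangle but itself. So if the original theorem is read with Eq. 2, it needs a hypothesis on the domain, and (S) is the weakest possible one.

## 4. Discussion

The simplification comes from Eq. 3. It treats supporters, opponents and rankers who switch sides alike, and it does not depend on which vector the two problems share. The proof of Theorem 1 therefore needs no subvectors, figure or auxiliary result.

Several ingredients belong to Melnik et al. (2007). Our use of monotonicity corresponds to their Cases 1 and 4, our use of the midpoint to their Case 2, and the remark that $\mathbf p\ne\mathbf v$ to their Case 3. The inequalities on leads also appear, separately for agreeing and disagreeing rankers, among the four-point constraints in their Eq. 11. What we add is that these form one vector inequality, which can be derived once and then settles every configuration. We also add the exact condition on the domain in Theorem 2, for which we know no earlier source.

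## Appendix A.

Here we prove Theorem 2. Nothing in this appendix is used for Theorem 1 or Lemma 1. By Theorem 1, it is enough to show that every monotonic, midpoint concave function on $D$ is concave iff (S) holds.

**Proof of Necessity:** Suppose (S) fails on a segment $[\mathbf x,\mathbf y]$ with midpoint $\mathbf m$. Then there is an index $j$ with $x_j\ne y_j$ such that

$$\mathbf w\in D,\ \mathbf w\le\mathbf m\quad\Longrightarrow\quad w_j=m_j. \tag{4}$$

Otherwise, choose a point violating Eq. 4 for each $j$ with $x_j\ne y_j$, and average these points. The average lies in $D$ and is at most $\mathbf m$, strictly so in every coordinate that varies along the segment. It is thus a lower bound for all points of the segment near $\mathbf m$, contrary to our assumption.

Fix such a $j$, and let

$$F=\{\mathbf z\in D:\ \lambda\mathbf z+(1-\lambda)\mathbf w\le\mathbf m\ \text{ for some }\mathbf w\in D,\ 0<\lambda<1\}.$$

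This set contains $[\mathbf x,\mathbf y]$, as we see by taking $\lambda=1/2$ and $\mathbf w=\mathbf x+\mathbf y-\mathbf z$. It has two further properties, for $\mathbf z,\mathbf z'\in D$.

1. *If $\mathbf z\le\mathbf z'$ and $\mathbf z'\in F$, then $\mathbf z\in F$ and $z_j=z'_j$.* The $\lambda$ and $\mathbf w$ that serve for $\mathbf z'$ also serve for $\mathbf z$. By Eq. 4, both convex combinations have $j$-th coordinate $m_j$.
2. *If $(\mathbf z+\mathbf z')/2\in F$, then $\mathbf z,\mathbf z'\in F$.* We can write $\lambda(\mathbf z+\mathbf z')/2+(1-\lambda)\mathbf w$ as $(\lambda/2)\mathbf z+(1-\lambda/2)\mathbf w'$ with $\mathbf w'\in[\mathbf z',\mathbf w]\subseteq D$. The same argument applies to $\mathbf z'$.

We now use the classical construction of Hamel (1905), which relies on the axiom of choice. Let $\theta=1/\sqrt2$. Extending $\{1,\theta\}$ to a basis of $\mathbb R$ over $\mathbb Q$ gives a $\mathbb Q$-linear map $\alpha:\mathbb R\to\mathbb R$ with $\alpha(1)=0$ and $\alpha(\theta)=1$. Define

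$$G(\mathbf z)=\begin{cases}-\left|\alpha\left(\dfrac{z_j-x_j}{y_j-x_j}\right)\right| & \text{if }\mathbf z\in F,\\[2mm] 0&\text{if }\mathbf z\in D\setminus F.\end{cases}$$

Since $G\le0$, monotonicity needs checking only when the larger vector lies in $F$. In that case the two values are equal by property 1. Similarly, Eq. 1 needs checking only when the midpoint lies in $F$. In that case it follows from property 2, the $\mathbb Q$-linearity of $\alpha$ and the triangle inequality. However, $G(\mathbf x)=G(\mathbf y)=0$ while $G((1-\theta)\mathbf x+\theta\mathbf y)=-1$, so $G$ is not concave.

**Proof of Sufficiency:** Assume (S), let $G$ be monotonic and midpoint concave, and take $\mathbf x\ne\mathbf y$ in $D$. Some $\mathbf w\in D$ is a lower bound for two distinct points of $[\mathbf x,\mathbf y]$, and hence for all points between them. Put

$$c=\min\{G(\mathbf w),G(\mathbf x),G(\mathbf y)\},\qquad E=\{t\in[0,1]:G((1-t)\mathbf x+t\mathbf y)\ge c\}.$$

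The set $E$ contains $0$ and $1$ and is closed under midpoints, so it is dense in $[0,1]$. By monotonicity it also contains a nonempty open interval. Let $(a,b)$ be a maximal such interval.

If $b<1$, choose $e\in E$ with $b<e<2b-a$. Then $E$ contains the open interval $\big((a+e)/2,(b+e)/2\big)$, which contains $b$. This contradicts maximality. Hence $b=1$, and by symmetry $a=0$. So $G\ge c$ on all of $[\mathbf x,\mathbf y]$, and Lemma 1 gives Eq. 2. ∎
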